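\documentclass[a4paper,12pt,oneside]{amsart}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[A Sparre Andersen inequality in the quadrant]{A sharp Sparre Andersen inequality in the quadrant\\ and the multidimensional Lindley process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a planar random walk whose step law is invariant under the reflections in both axes. We prove that it stays in the closed positive quadrant for $n$ steps with probability at least $1/(4n)$, and that this bound is optimal for every $n$. The same number is therefore the sharp lower bound for the return probability of the associated Lindley process. No moments, regular variation or independence of the coordinates are required. In dimension $d$, under invariance with respect to all coordinate reflections, we show that the distribution function of the Lindley process started at the origin is at least the product of its marginals times a constant depending only on $d$. For independent strictly stable coordinates with positivity parameters $\rho_j$, multiplied by arbitrarily dependent random scales, we obtain recurrence whenever $\sum_j(1-\rho_j)\le 1$. The proofs rest on an insertion inequality for one-dimensional walks.
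\end{abstract}

\maketitle

\section{Introduction}

Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ random vectors in $\RR^d$, and put $S_0=0$ and $S_n=Y_1+\dots+Y_n$. The Lindley process (LP) driven by $Y$ is the Markov chain
\begin{align*}
W_0=x\ge 0,\qquad W_n=\max\{W_{n-1}-Y_n,0\},\quad n\ge1,
\end{align*}
where maxima and inequalities are understood coordinatewise. It records the waiting times in $d$ queues with dependent inputs. Unfolding the recursion and reversing the order of the steps gives the classical duality
\begin{align}\label{dual}
\PP_x(W_n\le z)=\PP\big(z+S_k\ge0\text{ for all }k\le n,\ z+S_n\ge x\big),\qquad x,z\ge0 .
\end{align}
In particular, the return probability of the LP is the probability that the walk stays in the orthant,
\begin{align*}
u_n=\PP_0(W_n=0)=\PP(S_1\ge0,\ldots,S_n\ge0),
\end{align*}
and the origin is recurrent exactly when $\sum_n u_n=\infty$.

On the line, symmetry settles the matter. By the theorem of \textsc{Sparre Andersen} \cite{SA}, every symmetric continuous law gives
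\begin{align}\label{SA}
u_n=4^{-n}\binom{2n}{n}\sim\frac1{\sqrt{\pi n}},
\end{align}
however heavy or irregular its tails are.

In the plane $u_n$ does depend on the law, and the available results need assumptions on the tails. \textsc{Cygan and Kloas} \cite{CK}, whose paper is our starting point, considered independent integer-valued coordinates. They proved recurrence when both are centred with finite variance, and when they are attracted to stable laws with positivity parameters satisfying $\rho_1+\rho_2>1$. \textsc{Peign\'e and Woess} \cite{PW} allowed dependence. For centred non-degenerate steps which charge the open quadrant and have a suitable moment of order greater than two, they showed that recurrence is equivalent to non-negative correlation. See \textsc{da Costa, Menshikov and Wade} \cite{CMW} for passage times in a related setting. The proof in \cite{PW} uses the asymptotics for walks in cones of \textsc{Denisov and Wachtel} \cite{DW}. These give order $1/n$ in the uncorrelated case, with a constant depending on the law, and they can fail when only the variance is finite \cite[Section~1.3]{DW2}. For infinite variance, \textsc{Cygan, Denisov, Palmowski and Wachtel} \cite{CDPW} treat circular cones and densities close to an isotropic stable density.

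Our aim is to find what replaces \eqref{SA} for dependent coordinates. Call $Y$ \emph{sign-invariant} if its law is unchanged when the sign of any one coordinate is reversed. The absolute values of the coordinates may then have any joint law. All rotation-invariant laws are examples. We prove that every sign-invariant law in the plane satisfies
\begin{align}\label{main}
u_n\ge\frac1{4n},\qquad n\ge1,
\end{align}
and that $1/(4n)$ is the exact infimum for each $n$. Recurrence of the LP follows, with a bound on the return time that is the same for all such laws.

We prove two further results in every dimension. The first concerns the whole distribution of the LP: if $Y$ is sign-invariant, then
\begin{align}\label{product}
\PP_0(W_n\le z)\ge c_d\prod_{j=1}^d\PP_0(W_n^j\le z_j),\qquad n\ge1,\ z\ge0,
\end{align}
with $c_d>0$ depending only on $d$. The second needs no symmetry. Suppose that $Y$ is obtained by multiplying independent strictly stable variables by positive random scales, which are independent of these variables but may depend on each other in any way. Then the LP is recurrent whenever $\sum_j(1-\rho_j)\le1$. For $d=2$ this is the threshold of \cite{CK}, with the critical case included.

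Distribution-free extensions of \eqref{SA} to higher dimensions were found by \textsc{Vysotsky and Zaporozhets} \cite{VZ} and \textsc{Kabluchko, Vysotsky and Zaporozhets} \cite{KVZ}. They concern the event that the walk stays in \emph{some} half-space. On the line, \eqref{SA} extends to exchangeable steps with random signs, see \textsc{Berger and B\'ethencourt} \cite{BB}, and the corresponding extremal problem for laws with atoms is studied by \textsc{I\v{l}kovi\v{c} and Yan} \cite{IY}. We know of no earlier distribution-free lower bound of the correct order for a fixed quadrant.

Section~\ref{sec:tools} deals with finitely many independent steps arranged in random order. There we derive the insertion inequality from the combinatorial lemma of \textsc{Spitzer} \cite{Sp}, deduce bounds for the orthant, and show that they are sharp in the plane. Section~\ref{sec:LP} contains the results on the LP, first for $d=2$ and then for general $d$.

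\vspace*{0.2cm}
\noindent\textit{Notation.} Coordinates of random vectors carry upper indices. For a vector $x$ we write $|x|=(|x_1|,\ldots,|x_d|)$, and $x>0$ means that all coordinates are positive. We put $(\rho)_n=\rho(\rho+1)\cdots(\rho+n-1)$ and $(\rho)_0=1$.

\section{Rearrangement tools for random walks}\label{sec:tools}

Given the absolute values of the steps, the coordinates of a sign-invariant walk are independent. They still interact through the order of the steps, since an order that helps one coordinate to stay positive may hinder another. We control this interaction by showing that each coordinate can favour a given step for the last position only very slightly.

Let $(X_i)_{i\in I}$ be a finite family of independent real random variables, not necessarily identically distributed, and write $X_C=\sum_{i\in C}X_i$. For $\rho\in(0,1)$ we call the family \emph{$\rho$-admissible} if
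\begin{align*}
\PP(X_C\ge0)=\rho\quad\text{for every non-empty }C\subset I .
\end{align*}
Symmetric continuous variables form a $\frac12$-admissible family. Positive multiples of independent copies of a strictly stable variable $\xi$ form a $\rho$-admissible family with $\rho=\PP(\xi>0)$, provided that this number lies in $(0,1)$.

Let $\mathcal F$ be the class of bounded non-decreasing functions $\varphi\colon\RR\to[0,\infty)$ that vanish on $(-\infty,0)$. It is preserved by the operators
\begin{align*}
P_i\varphi(x)=\one_{\{x\ge0\}}\,\EE\varphi(x+X_i).
\end{align*}
For an ordering $\pi=(\pi_1,\ldots,\pi_n)$ of $I$ and $\varphi\in\mathcal F$ we set
\begin{align*}
f(\pi,\varphi)=\EE\big[\varphi(X_I);\ X_{\pi_1}+\dots+X_{\pi_k}\ge0\text{ for all }k\le n\big]
=P_{\pi_1}\cdots P_{\pi_n}\varphi(0),
\end{align*}
and we define
\begin{align*}
a_I(\varphi)=\frac1{(\rho)_n}\sum_\pi f(\pi,\varphi),\qquad a_\emptyset(\varphi)=\varphi(0).
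\end{align*}

\begin{lemma}[Insertion inequality]\label{lem:ins}
Let $(X_i)_{i\in I}$ be $\rho$-admissible, with $|I|=n\ge1$. Then $a_I(\one_{[0,\infty)})=1$, and for every $\varphi\in\mathcal F$,
\begin{align}
\sum_{i\in I}a_{I\setminus\{i\}}(P_i\varphi)&=(n-1+\rho)\,a_I(\varphi),\label{sum}\\
a_{I\setminus\{i\}}(P_i\varphi)&\le a_I(\varphi)\qquad\text{for each }i\in I.\label{ins}
\end{align}
\end{lemma}

Thus, if an ordering is chosen with probability proportional to $f(\pi,\varphi)$, no index comes last with probability greater than $1/(n-1+\rho)$.

\begin{proof}
Identity \eqref{sum} follows by sorting the orderings according to their last element.

Spitzer's lemma \cite[Theorem 2.2]{Sp} concerns arbitrary real numbers $(x_i)_{i\in I}$. It states that the following two lists agree, with multiplicities: the values of $\max\{0,x_{\pi_1},x_{\pi_1}+x_{\pi_2},\ldots,x_I\}$ over all orderings $\pi$, and the values of $\sum_C\max\{x_C,0\}$ over all permutations $\sigma$ of $I$, where $C$ runs through the cycles of $\sigma$. Apply this to $(-x_i)$ and count the zeros. The number of orderings with non-negative partial sums is seen to equal the number of permutations with non-negative cycle sums. Hence
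\begin{align}\label{cycles}
(\rho)_n\,a_I(\varphi)=\sum_{\sigma}t(\sigma),\qquad
t(\sigma)=\EE\big[\varphi(X_I);\ X_C\ge0\text{ for all cycles }C\text{ of }\sigma\big].
\end{align}
For $\varphi=\one_{[0,\infty)}$ we have $t(\sigma)=\rho^{c(\sigma)}$, where $c(\sigma)$ is the number of cycles. Since $\sum_\sigma\rho^{c(\sigma)}=(\rho)_n$, the first claim follows.

Now fix $i\in I$. Formula \eqref{cycles} for $I\setminus\{i\}$ and $P_i\varphi$ reads
\begin{align*}
(\rho)_{n-1}\,a_{I\setminus\{i\}}(P_i\varphi)=\sum_{\sigma'}t'(\sigma'),\qquad
t'(\sigma')=\EE\big[\varphi(X_I);\ X_C\ge0\text{ for all cycles }C\text{ of }\sigma'\big],
\end{align*}
where $\sigma'$ runs through the permutations of $I\setminus\{i\}$. Each $\sigma$ arises in exactly one way from some $\sigma'$: either $i$ is inserted into a cycle, directly after one of the other $n-1$ elements, or $i$ is added as a fixed point.

Suppose that $i$ is inserted into the cycle $C$. Let $V=X_C+X_i$ and $R=X_I-V$, and let $G$ be the event that all other cycles have non-negative sums. The variable $\Delta=\one_{\{V\ge0\}}-\one_{\{X_C\ge0\}}$ is independent of $(R,\one_G)$, and it has mean zero by admissibility. Therefore
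\begin{align*}
t(\sigma)-t'(\sigma')=\EE\big[\one_G\,\varphi(R+V)\Delta\big]
=\EE\big[\one_G\big(\varphi(R+V)-\varphi(R)\big)\Delta\big].
\end{align*}
The last two factors are both non-negative if $V\ge0$ and both non-positive if $V<0$. Thus $t(\sigma)\ge t'(\sigma')$.

If $i$ is added as a fixed point, the same computation with $V=X_i$ and $\Delta=\one_{\{V\ge0\}}-\rho$ gives $t(\sigma)\ge\rho\,t'(\sigma')$. Altogether
\begin{align*}
\sum_\sigma t(\sigma)\ge(n-1+\rho)\sum_{\sigma'}t'(\sigma'),
\end{align*}
which is \eqref{ins} because $(\rho)_n=(n-1+\rho)(\rho)_{n-1}$.
\end{proof}

Since the lemma holds for all $\varphi\in\mathcal F$, it can be applied again after the last step has been removed. This leads to the main result of the section. For $\rho_1,\ldots,\rho_d\in(0,1)$ put
\begin{align}\label{bn}
\kappa=\sum_{j=1}^d(1-\rho_j),\qquad r=\prod_{j=1}^d\rho_j,\qquad
b_n=\prod_{k=1}^n\max\Big\{1-\frac\kappa k,\ r\Big\}.
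\end{align}
The sequence $n^\kappa b_n$ has a finite positive limit. For $d=2$ the maximum equals $r$ when $k=1$ and $1-\kappa/k$ when $k\ge2$, so
\begin{align}\label{bn2}
b_n=\rho_1\rho_2\prod_{k=2}^n\Big(1-\frac\kappa k\Big),\quad n\ge1,
\qquad\text{and}\qquad b_n=\frac{\rho_1\rho_2}{n}\ \text{ if }\rho_1+\rho_2=1 .
\end{align}

\begin{theorem}\label{thm:orthant}
Let $X_i=(X_i^1,\ldots,X_i^d)$, $i\in I$, be $n$ random vectors whose $nd$ entries are independent. Assume that $(X^j_i)_{i\in I}$ is $\rho_j$-admissible for each $j$, and let $a^j_I$ be the functional associated with this family. Let $S_1,\ldots,S_n$ be the partial sums of the vectors $X_i$ taken in an independent, uniformly random order. Then, for $\varphi_1,\ldots,\varphi_d\in\mathcal F$,
\begin{align}\label{weighted}
b_n\prod_{j=1}^d a_I^j(\varphi_j)\le
\EE\Big[\prod_{j=1}^d\varphi_j(S_n^j);\ S_1,\ldots,S_n\ge0\Big]
\le\frac{(r)_n}{n!}\prod_{j=1}^d a_I^j(\varphi_j).
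\end{align}
In particular,
\begin{align}\label{twosided}
b_n\le\PP(S_1,\ldots,S_n\ge0)\le\frac{(r)_n}{n!}.
\end{align}
\end{theorem}

\begin{proof}
Denote the expectation in \eqref{weighted} by $B_I(\varphi_1,\ldots,\varphi_d)$. We use induction on $n$, the case $n=0$ being an identity. Given the order $\pi$ the coordinates are independent, so $B_I$ is the average over $\pi$ of $\prod_jf^j(\pi,\varphi_j)$. Sorting by the last element, we get
\begin{align}\label{rec}
B_I(\varphi_1,\ldots,\varphi_d)=\frac1n\sum_{i\in I}B_{I\setminus\{i\}}(P_i^1\varphi_1,\ldots,P_i^d\varphi_d).
\end{align}
By Lemma~\ref{lem:ins} there are numbers $x_{ij}$ such that
\begin{align*}
a^j_{I\setminus\{i\}}(P^j_i\varphi_j)=(1-x_{ij})\,a^j_I(\varphi_j),\qquad
x_{ij}\ge0,\qquad\sum_{i\in I}x_{ij}=1-\rho_j .
\end{align*}
(If $a^j_I(\varphi_j)=0$, any numbers with the last two properties will do.) In view of \eqref{rec} and the induction hypothesis, it is enough to show that
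\begin{align}\label{onestep}
\max\Big\{1-\frac\kappa n,\ r\Big\}\le\frac1n\sum_{i\in I}\prod_{j=1}^d(1-x_{ij})\le1-\frac{1-r}n .
\end{align}
Since $\rho_j\le1-x_{ij}\le1$, each product is at least $r$ and at least $1-\sum_jx_{ij}$. This proves the lower bound. For the upper bound we write
\begin{align*}
1-\prod_{j}(1-x_{ij})=\sum_jx_{ij}\prod_{l<j}(1-x_{il})\ge\sum_jx_{ij}\,\rho_1\cdots\rho_{j-1}.
\end{align*}
Summed over $i$, the right-hand side becomes $\sum_j(1-\rho_j)\rho_1\cdots\rho_{j-1}=1-r$. This proves \eqref{onestep}, and hence \eqref{weighted}. Taking $\varphi_j=\one_{[0,\infty)}$ gives \eqref{twosided}.
\end{proof}

For $d=1$ the two sides of \eqref{twosided} coincide and we recover Sparre Andersen's formula. Next we pass to random signs, where partial sums may vanish. Let $b_n(d)$ be the number \eqref{bn} for $\rho_1=\dots=\rho_d=\frac12$. Then $b_0(d)=1$, $b_n(2)=1/(4n)$ for $n\ge1$, and $b_n(d)\ge c\,(1+n)^{-d/2}$ with $c>0$ depending only on $d$.

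\begin{corollary}\label{cor:signs}
Take any $n$ vectors in $\RR^d$, multiply their $nd$ entries by independent fair signs, and arrange the vectors in an independent, uniformly random order. Then the partial sums satisfy, for every $y\in\RR^d$,
\begin{align*}
\PP(S_1,\ldots,S_n\ge0,\ S_n\ge y)\ge b_n(d)\,\PP(|S_n|\ge y),\qquad
\PP(S_1,\ldots,S_n>0)\le\frac{(2^{-d})_n}{n!}.
\end{align*}
Both inequalities also hold for every random walk with sign-invariant steps.
\end{corollary}

\begin{proof}
Add to each entry an independent centred Gaussian variable of variance $\delta$, and denote the new partial sums by $S_k(\delta)$. Each coordinate is now a symmetric continuous family. For such a family \eqref{cycles} and the triangle inequality give
\begin{align*}
a_I(\varphi)=\frac1{(1/2)_n}\sum_\sigma2^{-c(\sigma)}\,\EE\varphi\Big(\sum_C|X_C|\Big)\ge\EE\varphi(|X_I|).
\end{align*}
The coordinates of $S_n(\delta)$ are independent, because the total sum does not depend on the order. Let $y'<y$ and apply \eqref{weighted} to the indicators of the intervals $[\max\{y'_j,0\},\infty)$. We obtain
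\begin{align*}
\PP\big(S_1(\delta),\ldots,S_n(\delta)\ge0,\ S_n(\delta)\ge y'\big)\ge b_n(d)\,\PP\big(|S_n(\delta)|>y'\big).
\end{align*}
The condition on the left is closed and the one on the right is open, so the inequality persists at $\delta=0$. Letting $y'\uparrow y$ proves the first claim. The second follows from \eqref{twosided}, since its condition is open.

Finally, the law of $n$ i.i.d.\ sign-invariant steps is not changed by random signs and a random reordering. It suffices to condition on the steps before these operations.
\end{proof}

\begin{example}\label{ex:sharp}
We show that both bounds in \eqref{twosided} are optimal for $d=2$. Let $\xi^1,\xi^2$ be strictly stable with $\PP(\xi^j>0)=\rho_j$, let $U$ be uniform on $[0,1]$, and let the three variables be independent. Consider the random walk with steps distributed as
\begin{align*}
Y=\big(e^{tU}\xi^1,\ e^{-tU}\xi^2\big).
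\end{align*}
Given $U_1,\ldots,U_n$, its randomly reordered steps satisfy the assumptions of Theorem~\ref{thm:orthant}.

Fix $n$ and let $t\to\infty$. Almost surely, for large $t$, the sign of $S^1_k$ is that of $\xi_l^1$, where $U_l$ is the largest of $U_1,\ldots,U_k$. The same holds for $S^2_k$ with the smallest value. So the walk stays in the quadrant exactly when $\xi^1_l>0$ at every upper record of $(U_l)$ and $\xi^2_l>0$ at every lower record. The rank of $U_k$ among $U_1,\ldots,U_k$ is uniform, and these ranks are independent, see \textsc{R\'enyi} \cite{Re}. Therefore
\begin{align*}
\lim_{t\to\infty}u_n=\rho_1\rho_2\prod_{k=2}^n\frac{\rho_1+\rho_2+k-2}{k}=b_n .
\end{align*}
For $Y=e^{tU}(\xi^1,\xi^2)$ only upper records matter, and the limit is $\prod_{k\le n}(k-1+r)/k=(r)_n/n!$. If $\xi^1,\xi^2$ are centred Gaussian, both laws are sign-invariant and have all moments.
\end{example}

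\section{Multidimensional Lindley process}\label{sec:LP}

We return to the LP and write $T=\inf\{n\ge1:W_n=0\}$. Decomposing according to the last visit to the origin gives $\sum_{k=0}^nu_k\,\PP_0(T>n-k)=1$. Hence
\begin{align}\label{renewal}
\PP_0(T>n)\le\Big(\sum_{k=0}^nu_k\Big)^{-1},\qquad
1-\EE_0s^T=\Big(\sum_{k\ge0}u_ks^k\Big)^{-1},\quad 0<s<1 .
\end{align}
By the renewal theorem, the origin is null recurrent if $\sum_nu_n=\infty$ and $u_n\to0$.

\subsection*{The planar LP}

\begin{theorem}\label{thm:plane}
Let $Y$ be sign-invariant in $\RR^2$. Then for all $n\ge1$ and $x\ge0$,
\begin{align*}
\PP_x(W_n=0)\ge\frac{\PP(|S_n|\ge x)}{4n},\qquad\text{and in particular}\qquad u_n\ge\frac1{4n}.
\end{align*}
The origin is recurrent, and it is null recurrent unless $Y=0$ a.s. Moreover,
\begin{align*}
\PP_0(T>n)\le\frac4{4+\log n},\qquad 1-\EE_0s^T\le\frac4{4-\log(1-s)},\quad0<s<1 .
\end{align*}
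If both coordinates of $Y$ have continuous laws, then also
\begin{align*}
u_n\le\frac{(1/4)_n}{n!}\sim\frac{n^{-3/4}}{\Gamma(1/4)} .
\end{align*}
The two bounds on $u_n$ are optimal for every $n$, and the bound on $\EE_0s^T$ is optimal for every $s$.
\end{theorem}

\begin{proof}
The bounds on $\PP_x(W_n=0)$ and $u_n$ follow from \eqref{dual} and Corollary~\ref{cor:signs}. For the upper bound we use that, in the continuous case, no coordinate of $S_k$ vanishes for $k\ge1$. Recurrence and the bounds on $T$ follow from \eqref{renewal}. If $Y$ is not a.s.\ zero, one coordinate of the walk oscillates, so $u_n\to0$.

Example~\ref{ex:sharp} shows that the bounds on $u_n$ are optimal. There a single family of laws gives $u_n\to1/(4n)$ for all $n\geq 1$, so dominated convergence in \eqref{renewal} proves the last claim.
\end{proof}

Positive dependence can only increase $u_n$. This gives a version without moments of the recurrence half of the criterion in \cite{PW}, with an order condition in place of the correlation.

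\begin{corollary}\label{cor:positive}
Let $Y$ be a random vector in $\RR^2$. Suppose that there is a sign-invariant $Y'$ such that $\PP(Y\ge y)\ge\PP(Y'\ge y)$ for all $y\in\RR^2$. Then $u_n\ge1/(4n)$ for all $n\ge1$, and the origin is recurrent. This applies whenever $Y$ has an even density $g$ with $g(y_1,y_2)\ge g(y_1,-y_2)$ for $y_1,y_2>0$.
\end{corollary}

\begin{proof}
When all steps but the $k$-th are fixed, the event $\{S_1,\ldots,S_n\ge0\}$ is either empty or of the form $\{Y_k\ge y\}$. Replacing the steps one at a time by independent copies of $Y'$ therefore does not increase its probability, and Theorem~\ref{thm:plane} applies.

In the case of the density $g$, the two signs are fair given $|Y|$, and both are positive with conditional probability at least $1/4$. We may thus take for $Y'$ the vector $|Y|$ with independent fair signs.
\end{proof}

\begin{remark}
Sign-invariance in Theorem~\ref{thm:plane} cannot be weakened to invariance under $Y\mapsto-Y$. Centred Gaussian steps with negative correlation give a transient LP \cite[Theorem~1.3]{PW}.
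\end{remark}

\subsection*{LP in arbitrary dimension}

We begin with skewed steps. The following model arises by subordination: independent strictly stable processes are observed along the coordinates of one increasing random walk in $\RR^d$, which is independent of them and otherwise arbitrary.

\begin{theorem}\label{thm:skew}
Let $\xi^1,\ldots,\xi^d$ be independent strictly stable variables, possibly of different indices, with $\PP(\xi^j>0)=\rho_j\in(0,1)$. Let $\Theta$ be any random vector in $(0,\infty)^d$ independent of them, and let $Y=(\Theta^1\xi^1,\ldots,\Theta^d\xi^d)$. Then
\begin{align*}
b_n\le u_n\le\frac{(r)_n}{n!},\qquad n\ge1,
\end{align*}
with $b_n$ and $r$ as in \eqref{bn}. For $d=2$ both bounds are optimal. The origin is null recurrent for every law of $\Theta$ if and only if $\sum_j(1-\rho_j)\le1$.
\end{theorem}

\begin{proof}
Given $\Theta_1,\ldots,\Theta_n$, the entries of the first $n$ steps are independent and the $j$-th coordinates form a $\rho_j$-admissible family. An independent random reordering does not change the unconditional law of the steps, so \eqref{twosided} gives the bounds. Their optimality is Example~\ref{ex:sharp}.

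If $\kappa\le1$ then $\sum_nb_n=\infty$, while $(r)_n/n!\to0$, so the origin is null recurrent. If $\kappa>1$, take $\Theta$ constant. The coordinates are then independent, and $u_n=\prod_j\big((\rho_j)_n/n!\big)$ is of order $n^{-\kappa}$, which is summable.
\end{proof}

Theorem~\ref{thm:skew} complements \cite[Proposition 3.3]{CK}. It allows dependence and equality in the criterion, but it asks for exact stability given the scales, whereas \cite{CK} works with domains of attraction.

We now turn to \eqref{product}. For the rest of the paper $Y$ is sign-invariant, and $c,C,C_0,C_1,K$ denote positive constants depending at most on $d$. Following \textsc{Pruitt} \cite{Pr}, we measure distances by the functions
\begin{align*}
\Psi_j(x)=\EE\min\{1,(Y^j/x)^2\}\quad\text{for }x>0,\qquad\Psi_j(0)=\PP(Y^j\ne0).
\end{align*}
They are continuous and non-increasing on $[0,\infty)$, bounded by $1$, and vanish at infinity. They also satisfy $\Psi_j(x/a)\le a^2\Psi_j(x)$ for $a\ge1$. The concentration inequality of \textsc{Esseen} \cite{Es} gives
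\begin{align}\label{esseen}
\sup_{y\in\RR}\PP(|S_m^j-y|\le x)\le C_0\big(m\Psi_j(x)\big)^{-1/2},\qquad m\ge1,\ x\ge0 .
\end{align}
It is usually stated with $Y_1^j-Y_2^j$ in place of $Y^j$ in the definition of $\Psi_j$. Our form follows because, by symmetry, $|Y^j_1-Y^j_2|\ge|Y^j_1|$ with probability at least $1/2$ given $Y_1^j$. The case $x=0$ is obtained as a limit.

We first bound the marginals from above. Estimates of this kind are known, see \textsc{Kwa\'snicki, Ma\l ecki and Ryznar} \cite{KMR} for L\'evy processes. We give a proof because the constant must not depend on the law.

\begin{lemma}\label{lem:upper}
For all $j$, $n\ge1$ and $x\ge0$ we have $\PP_0(W^j_n\le x)\le C\big(n\Psi_j(x)\big)^{-1/2}$.
\end{lemma}

\begin{proof}
Put $t=1/\Psi_j(x)\ge1$. We may assume that $t\le n$. Let $\tau_0=0$, and let $\tau_{l+1}$ be the first time $k>\tau_l$ with $|S^j_k-S^j_{\tau_l}|>x$. For $m=\lceil4C_0^2t\rceil$, \eqref{esseen} and the Markov property give $\PP(\tau_1>km)\le2^{-k}$. Hence $\EE\tau_1\le C_1t$ and $\EE\tau_1^2\le C_1t^2$. With $L=\lfloor n/(2C_1t)\rfloor$, Chebyshev's inequality yields $\PP(\tau_L>n)\le2t/n$.

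The variables $Z_l=S^j_{\tau_l}-S^j_{\tau_{l-1}}$ are i.i.d.\ and symmetric, and $|Z_l|>x$. Let $Z_0$ be one more independent copy. By Corollary~\ref{cor:signs} with $d=1$,
\begin{align*}
\tfrac12\,\PP\big(x+S^j_{\tau_l}\ge0\text{ for all }l\le L\big)
&\le\PP\big(Z_0+\dots+Z_l>0\text{ for }0\le l\le L\big)\\
&\le\frac{(1/2)_{L+1}}{(L+1)!}\le(L+1)^{-1/2}.
\end{align*}
By \eqref{dual}, $\PP_0(W_n^j\le x)\le2(L+1)^{-1/2}+2t/n\le C\sqrt{t/n}$.
\end{proof}

The coordinates of $z$ in \eqref{product} may correspond to very different time scales $1/\Psi_j(z_j)$. The next lemma carries a set $J$ of coordinates up to the time scale $m$, while the others hardly move. Its proof rearranges the blocks of the path completed before a fixed time. For excursions in dimension one this device appears in \cite[Section~5]{BB}.

\begin{lemma}\label{lem:stage}
There are constants $c>0$ and $K\ge1$ with the following property. Let $J\subset\{1,\ldots,d\}$ be non-empty, let $m\ge1$ be an integer, and let $w\ge0$ satisfy $m\Psi_j(w_j)\le1/(32d)$ for all $j\notin J$. Put $\Lambda=m\sum_{j\in J}\Psi_j(w_j)$. Then, with probability at least $c\,(1+\Lambda)^{-|J|/2}$, we have $w+S_k\ge0$ for all $k\le m$, and the endpoint $w'=w+S_m$ satisfies
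\begin{align*}
\Psi_j(w_j')\le K/m\quad\text{for }j\in J,\qquad w'_j\ge w_j/2\quad\text{for }j\notin J .
\end{align*}
\end{lemma}

\begin{proof}
Let $\tau_0=0$, and let $\tau_{l+1}$ be the first time $k>\tau_l$ such that $|S^j_k-S^j_{\tau_l}|>w_j/2$ for some $j\in J$. The steps with indices in $(\tau_l,\tau_{l+1}]$ form a \emph{block}. Let $N=\max\{l:\tau_l\le m\}$ be the number of completed blocks, and let $V=S_{\tau_N}$.

Consider a completed block and a coordinate $j\in J$ that ends it. Either the block contains a step with $|Y^j_k|>w_j/2$, or $w_j>0$ and the martingale $\sum_kY_k^j\one_{\{|Y^j_k|\le w_j/2\}}$ changes by more than $w_j/2$ over the block. The increments of this martingale between the stopping times $\min\{\tau_l,m\}$ are orthogonal. Therefore
\begin{align*}
\EE N\le m\sum_{j\in J}\Psi_j(w_j/2)\le4\Lambda .
\end{align*}
Set $K=\max\{1,(4dC_0)^2\}$ and define the events
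\begin{align*}
E_1&=\{N\le16\Lambda\},\\
E_2&=\Big\{\sum_{k\le m}(Y_k^j)^2\le w_j^2/8\text{ for all }j\notin J\Big\},\\
E_3&=\big\{\Psi_j(|S_m^j|)\le K/m\text{ for all }j\in J\big\}.
\end{align*}
Markov's inequality gives $\PP(E_1^c)\le1/4$ and $\PP(E_2^c)\le\sum_{j\notin J}m\Psi_j(w_j/\sqrt8)\le1/4$. The set $\{x\ge0:\Psi_j(x)>K/m\}$ is empty or an interval starting at $0$, so \eqref{esseen} gives $\PP(E_3^c)\le dC_0/\sqrt K\le1/4$. Thus $\PP(E_1\cap E_2\cap E_3)\ge1/4$.

For $j\in J$ let $y_j$ be the smallest $y\ge0$ with $\Psi_j(w_j/2+y)\le K/m$. Since $|S^j_m-V^j|\le w_j/2$, on $E_3$ we have $|V^j|\ge y_j$ for all $j\in J$. Put
\begin{align*}
D=\big\{S^j_{\tau_l}\ge0\text{ and }V^j\ge y_j\text{ for all }l\le N\text{ and }j\in J\big\}.
\end{align*}

Now permute the completed blocks uniformly at random, and multiply each coordinate $j\in J$ of each completed block by an independent fair sign. The rearranged blocks are the blocks of the new path, so $N$, $E_1$ and $E_2$ are unaffected. The law of $(Y_1,\ldots,Y_m)$ is also preserved. Indeed, for given block lengths each such operation only permutes steps and changes signs, and it maps the paths with these lengths bijectively onto the paths with the permuted lengths.

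Given the original path, Corollary~\ref{cor:signs} applies in dimension $|J|$ to the $N$ block increments. Integrating over $E_1\cap E_2$, we obtain
\begin{align*}
\PP(D\cap E_1\cap E_2)&\ge c\,(1+16\Lambda)^{-|J|/2}\,
\PP\big(E_1\cap E_2\cap\{|V^j|\ge y_j\text{ for all }j\in J\}\big)\\
&\ge\frac c4\,(1+16\Lambda)^{-|J|/2}.
\end{align*}
On $D$ we have $w_j+S^j_k\ge w_j/2$ for $k\le m$ and $w'_j\ge w_j/2+y_j$, for all $j\in J$. These are the required properties of the coordinates in $J$.

The event $D\cap E_1\cap E_2$ is determined by the coordinates in $J$ and the absolute values of the remaining entries of the steps. Given these data, the remaining entries have independent fair signs. On $E_2$, Kolmogorov's inequality shows that each $j\notin J$ satisfies $\max_{k\le m}|S^j_k|\le w_j/2$ with conditional probability at least $1/2$. Imposing these conditions costs a factor of at most $2^d$.
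\end{proof}

\begin{theorem}\label{thm:product}
For every $d$ there are $c,c_d>0$ such that, for all sign-invariant $Y$ in $\RR^d$, all $n\ge1$ and all $z\ge0$,
\begin{align*}
\PP_0(W_n\le z)\ \ge\ c\prod_{j=1}^d\min\Big\{1,\big(n\Psi_j(z_j)\big)^{-1/2}\Big\}\ \ge\ c_d\prod_{j=1}^d\PP_0(W^j_n\le z_j).
\end{align*}
\end{theorem}

\begin{proof}
The second inequality is Lemma~\ref{lem:upper}. For the first, put $s_j=\min\{n,1/\Psi_j(z_j)\}$ and number the coordinates so that $1\le s_1\le\dots\le s_d$. Set $s_{d+1}=n$ and $\delta=4^{-d}/(32d)$.

We run the walk from $z$ in $d$ consecutive stages. Stage $j$ has length $m_j=\lfloor\delta s_{j+1}\rfloor$ for $j<d$, and the last stage has length $m_d=n$. We require that the walk stays in the orthant, and that its position $w$ at the beginning of stage $j$ satisfies
\begin{align}\label{stage}
\Psi_i(w_i)\le\frac{2K}{\delta s_j}\quad\text{for }i\le j,\qquad w_i\ge2^{1-j}z_i\quad\text{for }i>j .
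\end{align}
This holds for $j=1$.

Assume \eqref{stage} for some $j$. If $m_j=0$ then $j<d$ and $\delta s_{j+1}<1$. Since $\Psi_i\le1$, condition \eqref{stage} then holds for $j+1$ as well.

If $m_j\ge1$, we apply Lemma~\ref{lem:stage} with $J=\{1,\ldots,j\}$ and $m=m_j$. This is allowed because, for $i>j$,
\begin{align*}
m_j\Psi_i(w_i)\le\delta s_{j+1}\,4^d/s_i\le1/(32d).
\end{align*}
By \eqref{stage} we have $\Lambda\le Cs_{j+1}/s_j$, so the event in the lemma has probability at least $c\,(s_j/s_{j+1})^{j/2}$. On this event, if $j<d$, the endpoint $w'$ satisfies $\Psi_i(w'_i)\le K/m_j\le2K/(\delta s_{j+1})$ for $i\le j$, and $w_i'\ge2^{-j}z_i$ for $i>j$. In particular $\Psi_{j+1}(w'_{j+1})\le4^d/s_{j+1}$. Thus \eqref{stage} holds for $j+1$.

The stages have total length at least $n$. By \eqref{dual} and the Markov property,
\begin{align*}
\PP_0(W_n\le z)\ge c\prod_{j=1}^d\Big(\frac{s_j}{s_{j+1}}\Big)^{j/2}=c\prod_{j=1}^d\Big(\frac{s_j}n\Big)^{1/2},
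\end{align*}
which is the first inequality.
\end{proof}

\begin{remark}
The constant $c_d$ cannot be taken equal to $1$. Let $d=2$ and $z=0$, and let the coordinates be continuous. Since $4^{-n}\binom{2n}n\le(\pi n)^{-1/2}$, Theorem~\ref{thm:plane} gives
\begin{align*}
\PP_0(W_n=0)\ge\frac\pi4\,\PP_0(W^1_n=0)\,\PP_0(W^2_n=0).
\end{align*}
By \eqref{SA} and Example~\ref{ex:sharp}, no constant larger than $\pi/4$ works for all $n$ and all such laws. We do not know the best constant for general $z$.
\end{remark}

\end{document}
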